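# Minimax Rates of Average-Reward Multi-agent Reinforcement Learning with Additive Dependence on the Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of $n$ agents that maximizes the long-run average of its local rewards in a tabular Markov decision process, using a simulator and a time-varying communication network. There are $S$ states and $A$ joint actions. Every policy mixes in $t$ steps and has a stationary distribution within a factor $\sqrt\tau$ of uniform. Koppel, Bedi, Ganguly and Aggarwal showed that an $\epsilon$-optimal policy is found with probability $1-\delta$ from about $\tau^2t^2SA\epsilon^{-2}\log(1/\delta)$ samples per agent, times a network factor. The best centralized bound is now $O(tSA\epsilon^{-2}\log(SA/\delta))$. We give a decentralized primal-dual method whose total sample count, shared among the agents, is

$$O\Big(\frac{t}{\epsilon^2}\Big[SA+\kappa A\log\frac1\delta+S\log t\Big]\Big),\qquad \kappa=\min\{\sqrt\tau,S\}.$$

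Thus the confidence term need not grow with the number of states. A lower bound matches the first two terms up to an absolute constant. We also show that $\widetilde\Theta(\kappa tSA\epsilon^{-2})$ samples are necessary and sufficient to evaluate all policies for all rewards at once. For $n\le S$, this remains true when a third of the agents report arbitrary data.

## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents control one Markov decision process (MDP), and each sees only its own reward. The team wants a joint policy that maximizes the long-run average of the mean reward. Training is decentralized when information moves only between neighbors in a network that may change over time.

Koppel et al. (2021) obtained a high-probability guarantee for this problem by combining the randomized linear programming (LP) method of Wang (2020) with consensus averaging. Their Theorem 2 uses

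$$\widetilde O\Big(\tau^2t^2\,\frac{\sqrt n\,\mathcal E_0\,D\,SA}{\epsilon^2}\log\frac1\delta\Big)\tag{1}$$

iterations, each with one sample per agent and one exchange of messages. Here $\mathcal E_0$ is an initial Lyapunov value and $D=\Theta(n^2B/\eta)$, where $B$ is the connectivity period and $\eta$ is the smallest consensus weight.

Centralized theory has advanced by discarding the ergodicity parameter $\tau$. Jin and Sidford (2020) removed it, and Wang, Blanchet and Glynn (2024) made the dependence on $t$ linear. Zurek and Chen (2024) replaced $t$ by the optimal bias span $H=O(t)$. Their later bound $O(HSA\epsilon^{-2}\log(SA/\delta))$ is tight for nonadaptive sampling (Zurek and Chen, 2026a). Even with adaptive sampling, the product $SA\log(1/\delta)$ is necessary over MDPs of bounded span (Wang, Wang and Yang, 2022).

| Reference | Setting | Samples |
|---|---|---|
| Koppel et al. (2021) | Decentralized | (1), per agent |
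| Jin and Sidford (2020) | Centralized | $\widetilde O(t^2\epsilon^{-2}SA\log\frac1\delta)$ |
| Zurek and Chen (2026a) | Centralized | $O(H\epsilon^{-2}SA\log\frac{SA}\delta)$ |
| **Theorem 2** | Decentralized | $O(t\epsilon^{-2}[SA+\kappa A\log\frac1\delta+S\log t])$ in total |
| **Theorem 4** | Any algorithm | $\Omega(t\epsilon^{-2}[SA+\kappa A\log\frac1\delta])$ in total |

*Table 1: Samples for an $\epsilon$-optimal policy. The centralized rows do not assume a bound on $\tau$. The instances of Theorem 4(a) have $H=\Theta(t)$.*

Our goal is to find the true sample complexity under the assumptions of Koppel et al. It turns out to be smaller than the rate that is optimal without them. Our contributions are to:

(i) design a decentralized primal-dual method whose total sample count does not depend on the network (Section 3);

(ii) replace $S\log(1/\delta)$ by $S+\kappa\log(1/\delta)$ (Theorem 2). This improves on the best centralized bound by a factor of order $S/\kappa$ for small $\delta$. Failure probability $e^{-S/\kappa}$ costs only a constant factor more than failure probability $1/8$;

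(iii) obtain a guarantee for all policies and rewards simultaneously that is linear in $S$ for bounded $\tau$, and that keeps its $n$-fold speedup for $n\le S$ when a third of the agents are corrupted (Theorem 3);

(iv) prove lower bounds showing that (ii) is optimal up to a constant when $A\ge\log t$, and that (iii) is optimal up to a logarithm (Theorem 4).

**Additional Context.** The order $tSA/\epsilon^2$ at constant confidence is already known up to logarithms, and span-based bounds can be smaller than ours when $H\ll t$. Zurek and Chen (2026b) give a model-free method whose leading term is again $HSA\epsilon^{-2}\log(SA/\delta)$. Jiao et al. (2026) obtain a linear speedup with a central server, at higher powers of $H/\epsilon$. Q-learning has also been studied over time-varying networks (Maity et al., 2026) and with adversarial agents (Maity and Mitra, 2026).

The closest antecedent of (ii) is a bandit result. Zhou, Chen and Li (2014) select $k$ of $m$ arms with near-optimal average mean using $O(m\epsilon^{-2}(1+\log(1/\delta)/k))$ pulls. Our rate has this form with $m=SA$ and $k=S/\kappa$, but our decisions are coupled through unknown dynamics. For (iii), the closest works concern finite-horizon uniform policy evaluation (Yin et al., 2021), reward-free learning, which in general needs order $S^2A$ samples (Jin et al., 2020), and learning from untrusted batches (Qiao and Valiant, 2018).

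Several tools are borrowed. Testing the duality gap against a bias vector of the output policy follows Jin and Sidford (2020) and Cheng et al. (2020). The variance cancellation in Lemma 3 is a relative of the total-variance argument of Azar et al. (2013). The value update is the online Newton step of Hazan et al. (2007). The occupancy update uses the Shannon–Tsallis regularizer of Zimmert and Seldin (2020). Theorem 3 uses the classical median-of-means device.

## 2 Problem Formulation

Let $\mathcal S$ be the state space and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ the joint action space, of sizes $S$ and $A$. Write $\mathcal X=\mathcal S\times\mathcal A$ and $d=SA$. When agent $i$ queries the simulator at $x\in\mathcal X$, it receives a next state $s'\sim p(\cdot|x)$ and a reward $y\in[0,1]$ with mean $r^i(x)$. Each query uses fresh randomness. The team reward is $r=\frac1n\sum_i r^i$. Both $p$ and the $r^i$ are unknown.

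A stationary policy $\pi$ has transition matrix $P^\pi$, stationary distribution $\xi^\pi$, and occupancy measure $\mu^\pi(s,a)=\xi^\pi(s)\pi(a|s)$. Its average reward is $\lambda_\pi=\langle r,\mu^\pi\rangle$. Under Assumption 3 below, $\lambda^*=\max_\pi\lambda_\pi$ is attained by a deterministic policy and equals the value of the LP

$$\max_{\mu\in\Delta(\mathcal X)}\langle r,\mu\rangle\quad\text{subject to}\quad\sum_x\mu(x)p(s'|x)=\sum_a\mu(s',a)\ \text{ for all }s'\tag{2}$$

(Puterman, 1994). Let $\mu^*$ be the occupancy measure of an optimal policy. A policy is $\epsilon$-optimal if $\lambda_\pi\ge\lambda^*-\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$.

In each communication round, every agent sends one message to its current neighbors. To *flood* a collection of items, the agents forward all items of the collection that they know for $(n-1)B$ rounds. Under Assumption 1 below, an item reaches a new agent in every $B$ rounds until all agents have it. Hence a flood delivers every item to everyone.

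## 3 Randomized Primal-Dual Method

Set $\beta=\epsilon/(200t)$ and $\kappa=\min\{\sqrt\tau,S\}$. For $c\ge0$ define

$$\phi_c(z)=z+c\beta z^2,\qquad F_c(\mu,v)=\sum_{s,a,s'}\mu(s,a)\,p(s'|s,a)\,\phi_c\big(v(s')-v(s)\big).$$

The function $F_c$ is linear in $\mu$ and convex in $v$, and $F_0(\mu^\pi,v)=0$ for all $\pi$ and $v$. The Lagrangian of (2) is $\langle r,\mu\rangle+F_0(\mu,v)$. We work with $c>0$, so that the quadratic term absorbs the sampling variance. The feasible sets are

$$\mathcal U=\{\mu\in\Delta(\mathcal X):\mu(x)\le\kappa/S\ \text{for all }x\},\qquad\mathcal V=[-2t,2t]^{\mathcal S}.$$

Let $\mathcal V_{\mathbb Z}$ be the set of integer points of $\mathcal V$. It has at most $(5t)^S$ elements.

Koppel et al. use $\tau$ to bound the iterates from below, whereas $\mathcal U$ bounds them from above. The cap limits the influence of any single sample, and this produces the additive confidence term.

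### 3.1 Stochastic Primal-Dual Updates

The remaining parameters are

$$\ell=\log\frac6\delta,\qquad L=1+\log(\kappa A),\qquad\Lambda=L\Big(1+\frac{\kappa\ell}S\Big),$$

$$K=\Big\lceil\frac{2000\,t\Lambda}{\epsilon^2}\Big\rceil,\qquad J=\Big\lceil\frac{S\log(5t)+\ell}{\Lambda}\Big\rceil.$$

Let $D_\Psi$ be the Bregman divergence of

$$\Psi(\mu)=\sum_x\psi(\mu(x)),\qquad\psi(m)=m\log m-4L\sqrt{m/d}.$$

Let $\Pi^\Sigma_{\mathcal V}$ be the projection onto $\mathcal V$ in the norm $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Algorithm 1.** Every agent initializes $\mu_1$ to the uniform distribution, $u=0\in\mathbb R^{\mathcal S}$, and $\Sigma=(6\beta t)^{-2}I$. Phase $k=1,\dots,K$ has four steps.

1. *Schedule.* Agent 1 draws $J$ independent pairs from $\mu_k$. For each $x$ it also draws an independent Bernoulli variable $I_k(x)$ with mean
$$q_k(x)=\frac{1+d\mu_k(x)}{1+d\mu_k(x)+L}.$$
It assigns each of the $J$ pairs, and each $x$ with $I_k(x)=1$, to an independent uniformly random agent. It floods this schedule.

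2. *Sampling.* The agents make their assigned queries and flood the answers.

3. *Value update.* For each of the $J$ transitions $(s,a,s')$ in order, every agent records the current $u$, puts $b=e_{s'}-e_s$, and sets
$$\Sigma\leftarrow\Sigma+bb^\top,\qquad u\leftarrow\Pi^\Sigma_{\mathcal V}\Big[u-\frac{1+18\beta\,b^\top u}{18\beta}\,\Sigma^{-1}b\Big].$$
Let $v_k$ be the mean of the $J$ recorded vectors.

4. *Occupancy update.* If $x=(s,a)$ has $I_k(x)=1$ and answer $(s',y)$, put $g_k(x)=y+v_k(s')-v_k(s)$. Otherwise put $g_k(x)=0$. With $\hat g_k(x)=I_k(x)\phi_1(g_k(x))/q_k(x)$, every agent sets
$$\mu_{k+1}=\arg\max_{\mu\in\mathcal U}\ \beta\langle\hat g_k,\mu\rangle-D_\Psi(\mu,\mu_k).$$

The output is $\hat\pi(a|s)\propto\bar\mu(s,a)$, where $\bar\mu=\frac1K\sum_{k\le K}\mu_k$.

All agents hold identical iterates, so there is no consensus error and no mixing matrix is needed. A message holds $O(SA+S\log t)$ numbers. As in Theorem 2 of Koppel et al., the output is a randomized joint policy, which the agents can execute with a common random seed. Unlike their method, ours relays sampled transitions and rewards and stores an $S\times S$ matrix.

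## 4 Convergence Analysis

We first bound a regularized duality gap and then convert it into a bound on the average reward. We use Assumptions 1, 3 and 4 of Koppel et al., renumbered here.

**Assumption 1 (Connectivity).** The union of the communication graphs over any $B$ consecutive rounds is strongly connected.

**Assumption 2 (Ergodicity).** For every stationary policy $\pi$ and state $s$, we have $\frac1{\sqrt\tau S}\le\xi^\pi(s)\le\frac{\sqrt\tau}S$.

**Assumption 3 (Mixing).** For an integer $t\ge1$, every stationary policy satisfies $\max_s\|(P^\pi)^t(s,\cdot)-\xi^\pi\|_{TV}\le1/4$.

Theorems 1 and 2 use Assumption 2 only through $\mu^*\in\mathcal U$. They therefore need only its upper bound, and only for one optimal policy.

### 4.1 Primal-dual Optimality

The first lemma controls the occupancy iterates, and the second controls the value iterates.

**Lemma 1.** With probability at least $1-2e^{-\ell}$,
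$$\lambda^*\le\langle r,\bar\mu\rangle+\frac1K\sum_{k=1}^KF_8(\mu_k,v_k)+8\beta+\frac{5\Lambda}{\beta K}.$$

**Lemma 2.** With probability at least $1-2e^{-\ell}$,
$$\frac1K\sum_{k=1}^KF_8(\mu_k,v_k)\le\min_{v\in\mathcal V_{\mathbb Z}}F_{10}(\bar\mu,v)+\beta t+\frac{2\Lambda}{\beta K}.$$

The proofs are in Appendices A and B. Adding the two inequalities gives the gap bound.

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-4e^{-\ell}$,
$$\lambda^*-\min_{v\in\mathcal V_{\mathbb Z}}\big[\langle r,\bar\mu\rangle+F_{10}(\bar\mu,v)\big]\le9\beta t+\frac{7\Lambda}{\beta K}.$$

### 4.2 From Duality Gap to Average Reward

The quadratic term of $F_{10}$ can be of order $\beta t^2$, and $\bar\mu$ need not satisfy the constraints of (2). The next lemma shows that a suitable $v$ detects the infeasibility while paying only $O(\beta t)$.

**Lemma 3.** Let Assumption 3 hold, let $0<c\le10$, and let $\mu\in\Delta(\mathcal X)$ have the form $\mu(s,a)=\nu(s)\pi(a|s)$. Then
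$$\min_{v\in\mathcal V_{\mathbb Z}}F_c(\mu,v)\le-\|\mu-\mu^\pi\|_{TV}+5c\beta t.$$

Appendix C contains the proof. We can now state the main result, which is proved in Appendix D.

**Theorem 2.** Let Assumptions 1–3 hold, and put
$$N=\frac{Ct}{\epsilon^2}\Big(SA+\kappa A\log\frac1\delta+S\log t\Big)$$
for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, Algorithm 1 satisfies all of the following:

- every agent outputs the same $\epsilon$-optimal policy;
- the team makes at most $N$ queries;
- no agent makes more than $N/n+\log(6n/\delta)$ queries.

The number of communication rounds is
$$2(n-1)BK=O\Big(\frac{nBt\log(e\kappa A)}{\epsilon^2}\Big[1+\frac\kappa S\log\frac1\delta\Big]\Big).$$

Stopping before the query count would exceed $N$ makes the budget deterministic and preserves the guarantee. Koppel et al. reach confidence $1-\delta$ by repeating their algorithm $O(\log(1/\delta))$ times, which multiplies the whole cost. Theorem 2 concerns a single run.

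### 4.3 All Policies and Rewards at Once

Exponentially small failure probabilities permit union bounds over exponentially many events. We use this to learn the whole feasible set of (2), even when some agents supply false data. Let
$$\mathcal C=\Big\{\mu\in\mathbb R_+^{\mathcal X}:\sum_a\mu(s,a)\le\kappa/S\ \text{for all }s\Big\},$$
$$\ell'=(n+1)\log2+S\log\big(5t(A+1)\big)+\log\frac1\delta.$$

**Algorithm 2.**

1. Each agent $i$ queries $T=\lceil4800\,\kappa tA\ell'/(n\epsilon^2)\rceil$ independent uniform pairs $x_{ij}=(s_{ij},a_{ij})$ and receives $(s'_{ij},y_{ij})$. One flood distributes the batches.

2. Every agent forms
$$\hat F^i(\mu,v)=\frac dT\sum_{j=1}^T\mu(x_{ij})\,\phi_1\big(v(s'_{ij})-v(s_{ij})\big),$$
$$\widehat{\mathcal M}=\Big\{\mu\in\mathcal C\cap\Delta(\mathcal X):\ \operatorname{median}_i\hat F^i(\mu,v)\ge-\frac\epsilon4\ \text{ for all }v\in\mathcal V_{\mathbb Z}\Big\}.$$

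3. For a policy $\pi$, let $\hat\mu^\pi$ be an element of $\widehat{\mathcal M}$ of the form $\nu(s)\pi(a|s)$, chosen by a fixed rule. If there is none, let it be uniform. Put
$$\hat\lambda_\pi=\frac d{nT}\sum_{i,j}\hat\mu^\pi(x_{ij})\,\phi_1(y_{ij}).$$

**Theorem 3.** Under Assumptions 1–3, Algorithm 2 uses $(n-1)B$ communication rounds and
$$T=O\Big(\frac{\kappa tA}{\epsilon^2}\Big[\frac{S\log(2tA)+\log(1/\delta)}n+1\Big]\Big)$$
queries per agent. With probability at least $1-\delta$, both of the following hold.

(a) We have $\|\hat\mu^\pi-\mu^\pi\|_{TV}\le\epsilon$ for every stationary policy $\pi$. This holds even if, before the flood, an adversary who sees all the data replaces up to $n/3$ batches by arbitrary batches of the same size.

(b) If no batch is replaced, then $|\hat\lambda_\pi-\lambda_\pi|\le\epsilon$ for every stationary $\pi$. In particular, a deterministic policy maximizing $\hat\lambda_\pi$ is $2\epsilon$-optimal.

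The proof is in Appendix E. A deterministic policy factorizes across agents, so (b) requires no shared randomness at execution. By (a), any reward in $[0,1]^{\mathcal X}$ can be optimized to accuracy $2\epsilon$ over any class of stationary policies, even if both are chosen after seeing the data. One such class consists of the policies in which each agent sees only part of the state. Theorem 3 is a statistical result, and we do not claim that Algorithm 2 is computationally efficient.

## 5 Lower Bounds

The following bounds allow adaptive queries, unlimited communication and known rewards.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Let $S\ge4$ be a power of two, $A\ge10$, $\tau\ge4$, $t\ge16\log_2(2\kappa)$, $\epsilon\le1/256$ and $\delta\le1/8$. Consider an algorithm that makes at most $N$ queries and succeeds with probability at least $1-\delta$ on every MDP satisfying Assumptions 2 and 3.

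(a) If success means returning a $2\epsilon$-optimal stationary policy, then
$$N\ge c_0\,\frac{tA}{\epsilon^2}\Big(S+\kappa\log\frac1\delta\Big).$$

(b) If success means returning distributions $\hat\mu^\pi$ with $\|\hat\mu^\pi-\mu^\pi\|_{TV}\le\epsilon$ for all deterministic $\pi$, then
$$N\ge c_0\,\frac{\kappa tA}{\epsilon^2}\Big(S+\log\frac1\delta\Big).$$

Appendix F gives the construction. In this parameter range, Theorem 2 is optimal up to a factor $O(1+\log t/A)$. This factor is constant when $A\ge\log t$. The condition is mild, since $A\ge2^n$ when every agent has at least two actions. For $n\le S$, Theorem 3 is optimal up to a factor $O(\log(tA))$, even among algorithms that tolerate no corruption.

## 6 Conclusions

In the range of Theorem 4, and for $A\ge\log t$, the problem of Koppel et al. has total sample complexity $\Theta\big(tA\epsilon^{-2}(S+\kappa\log(1/\delta))\big)$. The network affects only the number of communication rounds. The parameter $\tau$ sets the cost of high confidence and of uniformity over policies and rewards.

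We have not determined whether the term $S\log t$ is necessary, or whether a deterministic policy can be found at the rate of Theorem 2. A polynomial-time version of Algorithm 2 is also open.

# Supplementary Material

## A Proof of Lemma 1

We begin with the concentration inequality used throughout.

**Lemma 4.** Let $(w_j,z_j)_j$ be a finite adapted sequence with $0\le w_j\le W$ and $|z_j|\le5t$. Let $\mathbb E_j$ denote expectation given the history before step $j$. For $c\in[0,9]$ and any $\ell_0>0$, each of the following holds with probability at least $1-e^{-\ell_0}$:

$$\sum_j\mathbb E_j[w_j\phi_c(z_j)]\le\sum_jw_j\phi_{c+1}(z_j)+\frac{W\ell_0}\beta,\tag{3}$$

$$\sum_jw_j\phi_c(z_j)\le\sum_j\mathbb E_j[w_j\phi_{c+1}(z_j)]+\frac{W\ell_0}\beta.\tag{4}$$

*Proof.* Put $\zeta_j=\beta\phi_c(z_j)$ and $\zeta_j'=\beta\phi_{c+1}(z_j)=\zeta_j+(\beta z_j)^2$. Since $|\beta z_j|\le1/40$, we have $|\zeta_j|\le\frac54|\beta z_j|\le0.1$, and so $0.6\zeta_j^2\le(\beta z_j)^2$.

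For $|\zeta|\le0.1$, both $e^\zeta-1$ and $-\log(1-\zeta)$ are at most $\zeta+0.6\zeta^2$. Hence $e^{\zeta_j}\le1+\zeta_j'$ and $e^{-\zeta_j'}\le1-\zeta_j$. With $\theta_j=w_j/W\in[0,1]$, convexity of the exponential gives
$$e^{\theta_j\zeta_j}\le1+\theta_j\zeta_j',\qquad e^{-\theta_j\zeta_j'}\le1-\theta_j\zeta_j.$$
Take conditional expectations and use $1+a\le e^a$. It follows that
$$\exp\sum_j\big(\mathbb E_j[\theta_j\zeta_j]-\theta_j\zeta_j'\big)\qquad\text{and}\qquad\exp\sum_j\big(\theta_j\zeta_j-\mathbb E_j[\theta_j\zeta_j']\big)$$
have expectation at most one. Markov's inequality gives (3) and (4). ∎

**Filtration.** Given the earlier phases, the $J$ transitions of phase $k$ and its $d$ triples (coin $I_k(x)$, assigned agent, answer) are independent. We reveal the transitions first and the triples afterwards, one at a time. Thus $v_k$ is determined before any triple of phase $k$ is revealed. The assigned agent is uniform, so the reward observed at $x$ has conditional mean $r(x)$.

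**One mirror step.** The iterates are strictly positive, because $\psi'(0+)=-\infty$ and $\mathcal U$ contains the uniform distribution. First-order optimality and the three-point identity give

$$\beta\langle\hat g_k,\mu^*-\mu_k\rangle\le D_\Psi(\mu^*,\mu_k)-D_\Psi(\mu^*,\mu_{k+1})+\big[\beta\langle\hat g_k,\mu_{k+1}-\mu_k\rangle-D_\Psi(\mu_{k+1},\mu_k)\big].\tag{5}$$

We bound the bracket coordinatewise. Fix $x$ and write $m=\mu_k(x)$, $q=q_k(x)$ and $\gamma=\beta\hat g_k(x)$. Since $|g_k(x)|\le5t$, we have $|\gamma|q\le1/3$. Also
$$\psi''(m)=\frac1m\Big(1+\frac L{\sqrt{dm}}\Big)\ge\frac1m\Big(1+\frac L{1+dm}\Big)=\frac1{mq}.$$
On $(0,2m]$ we therefore have $\psi''\ge2^{-3/2}\psi''(m)\ge1/(3mq)$.

The concave function $m'\mapsto\gamma(m'-m)-D_\psi(m',m)$ has derivative at most $\gamma-1/(3q)\le0$ at $m'=2m$. Its maximum thus lies in $(0,2m]$, where $D_\psi(m',m)\ge(m'-m)^2/(6mq)$. The maximum is at most
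$$\tfrac32mq\gamma^2\le2\beta^2\,\frac{\mu_k(x)I_k(x)}{q_k(x)}\,g_k(x)^2,$$
where we used $|\phi_1(g)|\le\frac{41}{40}|g|$.

**Summation.** Since $\mu_1$ is uniform and $\mu^*\le\kappa/S$,
$$D_\Psi(\mu^*,\mu_1)=\Psi(\mu^*)-\Psi(\mu_1)\le\log(\kappa A)+4L\le5L.$$
Summing (5) over $k$ and dividing by $\beta$ gives

$$\sum_{k,x}\frac{\mu^*(x)I_k(x)}{q_k(x)}\,\phi_1(g_k(x))\le\sum_{k,x}\frac{\mu_k(x)I_k(x)}{q_k(x)}\,\phi_3(g_k(x))+\frac{5L}\beta.\tag{6}$$

Because $1/q_k\le1+L\le2L$ and $\mu^*,\mu_k\in\mathcal U$, all weights in (6) are at most $W=2L\kappa/S$.

By (3) with $c=0$, with probability at least $1-e^{-\ell}$ the left side of (6) is at least
$$\sum_k\big[\langle r,\mu^*\rangle+F_0(\mu^*,v_k)\big]-\frac{W\ell}\beta=K\lambda^*-\frac{W\ell}\beta.$$
For $y\in[0,1]$ we have $\phi_4(y+z)\le y+8\beta+\phi_8(z)$. By (4) with $c=3$, with probability at least $1-e^{-\ell}$ the sum on the right of (6) is therefore at most
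$$\sum_k\big[\langle r,\mu_k\rangle+8\beta+F_8(\mu_k,v_k)\big]+\frac{W\ell}\beta.$$
Finally, $5L+2W\ell\le5\Lambda$. Dividing by $K$ proves the lemma. ∎

## B Proof of Lemma 2

Number the $M=KJ$ value updates consecutively. At step $j$, let $u_j$ be the recorded vector, $b_j$ the transition vector, and $\Sigma_j=\Sigma_{j-1}+b_jb_j^\top$. Put $f_j(v)=\phi_9(b_j^\top v)$ and $\nabla_j=\nabla f_j(u_j)=(1+18\beta b_j^\top u_j)b_j$.

Fix $v\in\mathcal V$. Since $f_j$ is quadratic and the projection is nonexpansive in $\|\cdot\|_{\Sigma_j}$,
$$f_j(u_j)-f_j(v)=\nabla_j^\top(u_j-v)-9\beta\big(b_j^\top(u_j-v)\big)^2,$$
$$\|u_{j+1}-v\|_{\Sigma_j}^2\le\|u_j-v\|_{\Sigma_j}^2-\frac{\nabla_j^\top(u_j-v)}{9\beta}+\frac{\nabla_j^\top\Sigma_j^{-1}\nabla_j}{324\beta^2}.$$
As $|b_j^\top u_j|\le4t$, we have $(1+18\beta b_j^\top u_j)^2\le2$. Combining these facts,
$$f_j(u_j)-f_j(v)\le9\beta\big(\|u_j-v\|^2_{\Sigma_{j-1}}-\|u_{j+1}-v\|^2_{\Sigma_j}\big)+\frac{b_j^\top\Sigma_j^{-1}b_j}{18\beta}.$$

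The first terms telescope to at most $9\beta\|v\|_{\Sigma_0}^2\le S/\beta$. For the last term,
$$b_j^\top\Sigma_j^{-1}b_j=1-\frac{\det\Sigma_{j-1}}{\det\Sigma_j}\le\log\frac{\det\Sigma_j}{\det\Sigma_{j-1}}.$$
Since $\|b_j\|_2^2\le2$, the AM–GM inequality for the eigenvalues gives
$$\log\frac{\det\Sigma_M}{\det\Sigma_0}\le S\log\Big(1+\frac{72\beta^2t^2M}S\Big)\le S\log(72t)+\beta^2tM.$$
Using $1+\frac1{18}\log(72t)\le\log(5t)$, we obtain

$$\sum_jf_j(u_j)\le\sum_jf_j(v)+\frac{S\log(5t)}\beta+\beta tM\qquad\text{for all }v\in\mathcal V.\tag{7}$$

The vector $u_j$ is determined before transition $j$ is revealed. Convexity of $F_8(\mu_k,\cdot)$, followed by (3) with $c=8$ and unit weights, shows that with probability at least $1-e^{-\ell}$,
$$J\sum_kF_8(\mu_k,v_k)\le\sum_jf_j(u_j)+\frac\ell\beta.$$
By (4) with $c=9$ and a union bound, with probability at least $1-e^{-\ell}$,
$$\sum_jf_j(v)\le MF_{10}(\bar\mu,v)+\frac{S\log(5t)+\ell}\beta\qquad\text{for all }v\in\mathcal V_{\mathbb Z}.$$
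Combine these two bounds with (7), use $S\log(5t)+\ell\le J\Lambda$, and divide by $M$. ∎

## C Proof of Lemma 3

Let $w$ be the indicator of $\{x:\mu(x)>\mu^\pi(x)\}$. Put $w^\pi(s)=\sum_a\pi(a|s)w(s,a)$ and $\rho=\langle w,\mu^\pi\rangle$.

By Assumption 3, any two rows of $(P^\pi)^t$ are within $1/2$ in total variation. Hence $(P^\pi)^jw^\pi-\rho\mathbf 1$ has span at most $2^{-\lfloor j/t\rfloor}$. It also has mean zero under $\xi^\pi$. The sum of these vectors over $j\ge0$ therefore converges and has span at most $2t$. Shifting the sum by a constant gives a vector $h$ with
$$\|h\|_\infty\le t,\qquad P^\pi h-h=\rho\mathbf 1-w^\pi.$$

Draw $(s,a)\sim\mu$ and $s'\sim p(\cdot|s,a)$, and let $z=h(s')-h(s)$. Then $\mathbb E[z\mid s]=\rho-w^\pi(s)\in[-1,1]$. Consequently
$$\mathbb Ez=\langle w,\mu^\pi-\mu\rangle=-\|\mu-\mu^\pi\|_{TV},\qquad|\mathbb E[h(s)z]|\le t.$$

Put $\gamma=2c\beta$, so that $\gamma t\le0.1$. Define $v^\circ=h-\gamma h^2$ coordinatewise. Then $v^\circ\in\mathcal V$, and its increment is
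$$z^\circ=v^\circ(s')-v^\circ(s)=z-2\gamma h(s)z-\gamma z^2=z\big(1-\gamma h(s)-\gamma h(s')\big).$$
The last expression gives $(z^\circ)^2\le2z^2$. The middle expression then gives
$$F_c(\mu,v^\circ)\le\mathbb Ez-2\gamma\,\mathbb E[h(s)z]-\gamma\,\mathbb Ez^2+2c\beta\,\mathbb Ez^2\le-\|\mu-\mu^\pi\|_{TV}+4c\beta t.$$

Round the coordinates of $v^\circ$ independently and without bias to neighboring integers. The result lies in $\mathcal V_{\mathbb Z}$. Each increment keeps its mean and acquires variance at most $1/2$, so $F_c$ increases by at most $c\beta/2$ in expectation. Some outcome of the rounding satisfies the claim. ∎

## D Proof of Theorem 2

Since $r\in[0,1]^{\mathcal X}$, we have $\lambda_{\hat\pi}\ge\langle r,\bar\mu\rangle-\|\bar\mu-\mu^{\hat\pi}\|_{TV}$. On the event of Theorem 1, Lemma 3 with $c=10$ gives
$$\lambda^*-\lambda_{\hat\pi}\le59\beta t+\frac{7\Lambda}{\beta K}\le0.295\,\epsilon+0.7\,\epsilon<\epsilon.$$

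Next, $\sum_xq_k(x)\le\sum_x(1+d\mu_k(x))/L=2d/L$. The number of queries is thus a sum of indicators whose conditional means total at most $\bar N=K(2d/L+J)$. We have $K\le2001\,t\Lambda/\epsilon^2$. Also $L\le\kappa A\le d$, so $\Lambda\le d\Lambda/L=d+\kappa A\ell$. Hence
$$\bar N\le\frac{2001\,t}{\epsilon^2}\big(3SA+4\kappa A\ell+S\log(5t)\big).$$

If $Z$ is a sum of adapted indicators whose conditional means total at most $m$, then $\mathbb Ee^Z\le e^{(e-1)m}$. So with probability at least $1-e^{-\ell}$, the team makes at most $2\bar N+\ell$ queries. This is at most $N$ when $C$ is large enough.

For a single agent the conditional means total at most $\bar N/n$. By a union bound, with probability at least $1-e^{-\ell}$ every agent makes at most $2\bar N/n+\ell+\log n$ queries.

The total failure probability is at most $6e^{-\ell}=\delta$. Each phase uses two floods, which gives the number of rounds. ∎

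## E Proof of Theorem 3

Consider first the uncorrupted batches. The set $\mathcal C$ is a product of simplices and has $(A+1)^S$ vertices. Fix a vertex $\mu$, a vector $v\in\mathcal V_{\mathbb Z}$, and a set $\mathcal I$ of at least $n/6$ agents.

Apply Lemma 4 to the pooled samples of $\mathcal I$, with weights $d\mu(x_{ij})\le\kappa A$. Use (3) with $c=0$ and (4) with $c=1$. The choice of $T$ gives $\kappa A\ell'/(\beta|\mathcal I|T)\le\epsilon/4$. Hence, with probability at least $1-2e^{-\ell'}$,

$$F_0(\mu,v)-\frac\epsilon4\le\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\hat F^i(\mu,v)\le F_2(\mu,v)+\frac\epsilon4.\tag{8}$$

The same argument applied to the rewards of all agents gives, with the same probability,

$$\langle r,\mu\rangle-\frac\epsilon4\le\frac d{nT}\sum_{i,j}\mu(x_{ij})\phi_1(y_{ij})\le(1+2\beta)\langle r,\mu\rangle+\frac\epsilon4.\tag{9}$$

There are at most $2^{n+1}(5t(A+1))^S$ one-sided events in total, so all hold with probability at least $1-\delta$. The inequalities are affine in $\mu$, so on this event they hold throughout $\mathcal C$.

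Fix $\mu\in\mathcal C$ and $v\in\mathcal V_{\mathbb Z}$. Fewer than $n/6$ agents have $\hat F^i(\mu,v)<F_0(\mu,v)-\epsilon/4$, since otherwise those agents would violate (8). Likewise, fewer than $n/6$ have $\hat F^i(\mu,v)>F_2(\mu,v)+\epsilon/4$. After at most $n/3$ batches are replaced, fewer than $n/2$ values lie beyond each threshold. Therefore

$$F_0(\mu,v)-\frac\epsilon4\le\operatorname{median}_i\hat F^i(\mu,v)\le F_2(\mu,v)+\frac\epsilon4.\tag{10}$$

Every $\mu^\pi$ belongs to $\mathcal C$ and has $F_0(\mu^\pi,\cdot)=0$. By the left side of (10), $\mu^\pi\in\widehat{\mathcal M}$, so $\hat\mu^\pi$ is indeed chosen from $\widehat{\mathcal M}$. By the right side, $F_2(\hat\mu^\pi,v)\ge-\epsilon/2$ for all $v\in\mathcal V_{\mathbb Z}$. Lemma 3 with $c=2$ now gives
$$\|\hat\mu^\pi-\mu^\pi\|_{TV}\le\frac\epsilon2+10\beta t=0.55\,\epsilon.$$
This proves (a). For (b), inequality (9) gives $|\hat\lambda_\pi-\lambda_\pi|\le0.55\epsilon+\epsilon/4+2\beta\le\epsilon$. ∎

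## F Proof of Theorem 4

We use Pinsker's inequality and two other standard facts. First, the divergence between the transcript laws of an adaptive algorithm under kernels $p$ and $p'$ is
$$\sum_x\mathbb E_p[N(x)]\,\mathrm{KL}\big(p(\cdot|x)\,\|\,p'(\cdot|x)\big),$$
where $N(x)$ counts the queries at $x$ (Lattimore and Szepesvári, 2020, Lemma 15.1). Second, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$ for every event $E$.

### F.1 The instances

If $\kappa<64$, let $G=1$. Otherwise let $G$ be the largest power of two not exceeding $\kappa/2$. Write $G=2^k$, and note that $G\ge\kappa/64$. Put
$$m=\frac S{2G},\qquad\alpha=\frac2t\le\frac18,\qquad\omega=8k\alpha\le1,\qquad\Delta=128\epsilon\le\frac12.$$

Half of the states form $m$ *blocks*, each a copy of $\{0,1\}^k$. The other half are *leaves* $(l,+)$ and $(l,-)$, for $l=1,\dots,S/4$.

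Define a kernel $Q$ as follows. Leaves are absorbing. A block state has two *move* actions, labeled $0$ and $1$. With probability $\omega$, a move deletes the first bit of the state and appends its label; otherwise the state stays. The other $A-2$ *rest* actions leave the state unchanged. Each block therefore has $R=G(A-2)\ge8$ rest pairs.

The transition kernel is
$$p(\cdot|x)=(1-\alpha)Q(\cdot|x)+\alpha\nu_x.$$
Here $\nu_x$ gives mass $1/S$ to each block state and mass $(1\pm\Delta\sigma_x(l))/S$ to the leaf $(l,\pm)$. The unknown vectors $\sigma_x\in\{-1,0,1\}^{S/4}$ vanish unless $x$ is a rest pair of a block.

For any policy $\pi$, the balance equation at a block state $s'$ is
$$\xi^\pi(s')=\frac\alpha S+(1-\alpha)\sum_{s\text{ in the same block}}\xi^\pi(s)\,Q^\pi(s'|s).$$
This system has a unique solution. So the occupancy within a block depends only on the policy in that block, and not on $\sigma$. Each block has mass $G/S=1/(2m)$. At the leaves,

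$$\xi^\pi(l,\pm)=\frac1S\Big(1\pm\Delta\sum_x\mu^\pi(x)\sigma_x(l)\Big).\tag{11}$$

*Assumption 2.* Leaf masses lie in $[\frac1{2S},\frac3{2S}]$. A block state has mass at most $G/S$. Since $Q^\pi(s|s)\ge1-\omega$, its mass is at least $\frac\alpha{S(\alpha+\omega)}=\frac1{S(1+8k)}$. Either $k=0$, or $k\ge5$ and $1+8k\le2G\le\sqrt\tau$. So Assumption 2 holds.

*Assumption 3.* All the $\nu_x$ dominate a common measure of mass $1-\Delta/2\ge3/4$. Each step therefore contracts total variation by the factor $1-3\alpha/4$. Since $(1-3\alpha/4)^t\le e^{-3/2}<1/4$, Assumption 3 holds.

*Reaching a target.* Fix a rest pair in a block. Consider the policy that moves along a shortest path to its state, which takes at most $k$ successful moves, and then plays its action. We claim that this pair receives at least $3/4$ of the block's mass. This is clear for $k=0$.

For $k>0$, let $f$ be the distance to the target inside the block, and zero outside it. The one-step drift of $f$ is at most $\alpha kG/S$ at every state. At non-target states of the block it is at most $\alpha kG/S-(1-\alpha)\omega$. The stationary mean of the drift is zero, so these states have total mass at most
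$$\frac{\alpha k}{(1-\alpha)\omega}\cdot\frac GS\le\frac G{4S}.$$

### F.2 Proof of Statement (a)

Every agent receives reward one at the leaves $(l,+)$ and zero elsewhere. Each block is *active* or *inactive*. An active block $j$ has one special rest pair $z_j$ with $\sigma_{z_j}\equiv1$, and all other $\sigma_x$ vanish. By (11),
$$\lambda_\pi=\frac14+\frac\Delta4\sum_{j\text{ active}}\mu^\pi(z_j).$$

For the output $\hat\pi$ and a pair $x$ in block $j$, put $f_j(x)=2m\,\mu^{\hat\pi}(x)$. This is a probability vector on the pairs of block $j$, and it is a function of the output alone. Define
$$Y=\frac1m\sum_{j\text{ active}}\Big(\frac34-f_j(z_j)\Big)_+\in\Big[0,\frac34\Big].$$
Blocks can be optimized separately, so $\lambda^*-\lambda_{\hat\pi}\ge\Delta Y/8=16\epsilon Y$. The algorithm therefore fails on the event $E=\{Y>1/8\}$.

The divergence from the ordinary answer law of a pair to its special answer law is
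$$\frac\alpha4\log\frac1{1-\Delta^2}\le\frac{\alpha\Delta^2}3.$$

*The confidence term.* Make every block active, with independent uniform $z_j$. Let $\mathbb P$ be the joint law of the $z_j$, the transcript and the output. Let $\mathbb Q$ be the corresponding law when all answers are generated with $\sigma=0$.

Under $\mathbb Q$, the $z_j$ are independent of the transcript and output. Hence $\mathbb E_{\mathbb Q}[\frac34-Y]\le1/R\le1/8$, and Markov's inequality gives $\mathbb Q(E)\ge1/2$. The expected number of queries at special pairs under $\mathbb Q$ is at most $N/R$. Since $\mathbb P(E)\le\delta$,
$$\frac{N\alpha\Delta^2}{3R}\ge\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta.$$
As $R\ge\kappa A/80$, this gives $N=\Omega(\kappa tA\epsilon^{-2}\log(1/\delta))$.

*The size term.* Now make each block active independently with probability $1/2$, again with uniform $z_j$. Let $\mathbb E^0_j$ denote expectation given that block $j$ is inactive. For each rest pair $z$ of block $j$, Pinsker's inequality gives
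$$\mathbb E[f_j(z)\mid j\text{ active},\,z_j=z]\le\mathbb E_j^0f_j(z)+\sqrt{\alpha\Delta^2\,\mathbb E_j^0N(z)/6}.$$
We have $\mathbb E_j^0N(z)\le2\,\mathbb EN(z)$. By Jensen's inequality, the average of the right side over $j$ and $z$ is at most
$$\frac1R+\sqrt{\frac{\alpha\Delta^2N}{3mR}}.$$
If $N\le mR/(24\alpha\Delta^2)$, this is at most $1/4$. Then $\mathbb EY\ge\frac12(\frac34-\frac14)=\frac14$, so $\Pr(E)\ge1/5>\delta$, a contradiction. Since $mR=S(A-2)/2$, we get $N=\Omega(tSA\epsilon^{-2})$.

The larger of the two bounds is at least half their sum, which proves (a).

### F.3 Proof of Statement (b)

Estimates as in (b) yield a $2\epsilon$-optimal policy for any known reward. The term $\kappa tA\epsilon^{-2}\log(1/\delta)$ therefore follows from (a).

For the other term, index the rest pairs of each block by the same $R$ positions. For each position $z$, draw an independent uniform $\sigma_z\in\{-1,1\}^{S/4}$ and use it at that position in every block.

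Let $\pi_z$ be a deterministic policy that heads for position $z$ in every block. It uses no other rest pair, and it puts total mass $\theta_z\ge3/8$ on position $z$. By (11),
$$\xi^{\pi_z}(l,+)-\xi^{\pi_z}(l,-)=\frac{2\Delta\theta_z\sigma_z(l)}S.$$
Guess $\sigma_z(l)$ from the sign of the corresponding difference in $\hat\mu^{\pi_z}$. Each wrong guess contributes at least $3\Delta/(4S)$ to the $\ell_1$ error. If a fraction $Y_z$ of the guesses for $z$ are wrong, then
$$\|\hat\mu^{\pi_z}-\mu^{\pi_z}\|_{TV}\ge\frac{3\Delta Y_z}{32}=12\epsilon Y_z.$$
So the algorithm fails whenever the average $\bar Y$ of the $Y_z$ exceeds $1/8$.

Flipping one sign $\sigma_z(l)$ changes the answer law at position $z$ by a divergence of
$$\frac{2\alpha\Delta}S\log\frac{1+\Delta}{1-\Delta}\le\frac{8\alpha\Delta^2}S.$$
Let $N_z$ count the queries at position $z$. Conditioning on one sign at most doubles $\mathbb EN_z$. By Pinsker's inequality, each guess for $z$ is wrong with probability at least
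$$\frac12\Big(1-\sqrt{8\alpha\Delta^2\,\mathbb EN_z/S}\Big).$$
If $N\le SR/(32\alpha\Delta^2)$, Jensen's inequality gives $\mathbb E\bar Y\ge1/4$. Then $\Pr(\bar Y>1/8)\ge1/7>\delta$, a contradiction. Hence $N=\Omega(\kappa tSA\epsilon^{-2})$, which completes the proof. ∎
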